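\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}

\title{A Cube-Root Law for Preempting Rateless Codes\\ in an Erasure Channel with a Refresh Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much Age of Information (AoI) can be saved by discarding partially delivered updates. Independent uniform $k$-symbol updates are sent over a memoryless erasure channel with fixed success probability $p\in(0,1)$. The monitor decodes without error, at most once per $T$ slots on average, and discarded updates are not charged to this budget. For $T=\beta k/p$ with fixed $\beta>1$, we prove that the minimum average AoI over all causal codes with instantaneous feedback is
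\[
\frac kp+\frac T2-\gamma\Big(\frac{(1-p)^2\,T}{p^2}\Big)^{1/3}+O(\ln k),
\]
where $\gamma=0.996\ldots$ is the mean maximum of a Brownian motion minus a parabola. An explicit continue-or-discard threshold policy attains this value, so coding across updates saves at most $O(\ln k)$ more. The cube-root gain survives a per-symbol feedback delay of $o(k^{2/3}/\ln k)$. It falls to $O(\ln k)$, for every code, once the delay exceeds a constant times $k^{2/3}(\ln k)^{1/3}$. We also find the leading term of the gain when $\ln^2k\ll T-k/p\ll k^{2/3}$, and show that without a budget no code beats persistent transmission by more than $O(\ln k)$.
\end{abstract}
\begin{IEEEkeywords}
Age of information, rateless codes, preemption, converse bounds, cube-root asymptotics.
\end{IEEEkeywords}

\section{Introduction}
A remote monitor acts on the last update it has decoded, and its decisions degrade as that update grows old. The Age of Information (AoI) \cite{KYG} measures this staleness by the time elapsed since the update was generated. Keeping the AoI small takes work at the monitor too, since each update must be decoded, stored and acted on. It is therefore common to limit or price the rate of updating \cite{Sun,Liu}.

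For $k$-symbol updates on an erasure channel, the AoI of rateless and fixed-length codes is computed in \cite{YNSZ}, and zero-error coding without feedback is studied in \cite{NTN}. Feng and Yang \cite{FY} let the source count the delivered symbols and abandon an update that is progressing poorly. They prove that the optimal policy has a threshold structure, and they observe numerically that it beats the persistent policy, which never discards. They do not determine the size of this gain. Javani, Zorgui and Wang \cite{JZW} optimize a class of discarding rules as the erasure probability tends to zero. For a fixed erasure probability, their bounds differ by order $k$.

In this paper, we ask how large the gain from the preemption of \cite{FY} can be, and whether a more elaborate code can enlarge it. We allow every causal zero-error code, and we let the monitor decode at most once per $T$ slots on average. This budget is inactive at $T=k/p$, which recovers the setting of \cite{FY}. Let the success probability $p$ be fixed, let $T=O(k)$, and put $\sigma^2=(1-p)/p$ and $x=T-k/p\geq0$. We measure the gain against $k/p+(T-1)/2$, the AoI of periodic updates that each take $k/p$ slots. Our results are as follows.
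\begin{itemize}
\item If $x$ exceeds a constant times $k^{2/3}(\ln k)^{1/3}$, the largest gain with instantaneous feedback is $\gamma\sigma^{4/3}T^{1/3}+O(\ln k)$. A policy of the type in \cite{FY} attains it (Theorem~\ref{thm:main}).
\item For the same budgets, and with decodings acknowledged at once, the cube-root gain disappears when the delay of the per-symbol feedback passes $k^{2/3}$, up to logarithmic factors (Theorem~\ref{thm:delay}).
\item The gain never exceeds $\sigma\sqrt{2x}+O(\ln k)$. With instantaneous feedback, this is tight to leading order for $\ln^2k\ll x\ll k^{2/3}$ (Theorem~\ref{thm:small}).
\end{itemize}
The exponent has a simple explanation. By restarting repeatedly during $w$ spare slots, the source can retain an update that is about $\sigma\sqrt w$ slots ahead of schedule. The resulting jitter costs about $w^2/(2T)$. The two effects balance at $w\asymp T^{2/3}$.

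Besides \cite{FY}, the closest works are the optimal waiting policy under a rate limit in \cite{Sun} and the optimal preemption policies for general service times in \cite{KAS,LIU}. Our problem departs from them in two ways. 1) Their controllers do not observe the progress of a transmission, and Theorem~\ref{thm:delay} shows that the cube-root gain requires this observation. 2) Our budget counts decoded updates only. It differs from the action costs of \cite{LIU} and from the sampling and transmission budgets of \cite{BU}, about which we make no claim. Among our tools, restarting at the records of a random walk is the idea behind Page's CUSUM rule \cite{Page}. Cube-root asymptotics for a walk under a parabola go back to Chernoff \cite{Chernoff} and to Daniels and Skyrme \cite{DS}, and we take the value of $\gamma$ from \cite{JLM}.

\section{System Model and Problem Formulation}
Slots are numbered $0,1,\ldots$, and time $t$ is the beginning of slot $t$. At time $t$ an update $U_t$ is available. The updates are independent and uniform on the strings of $k$ symbols from an alphabet of size $q\geq2$. One symbol is sent per slot. It is received if $\xi_t=1$ and erased otherwise, where the $\xi_t$ are i.i.d.\ Bernoulli($p$). The source and the monitor share a random seed $R$. The updates, the erasures and $R$ are independent.

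A \emph{scheme with feedback delay} $D\in\{0,1,\ldots,\infty\}$ operates as follows.
\begin{itemize}
\item At time $t$, knowing $R$ and the earlier channel outputs, the monitor may \emph{refresh}. It then outputs a time-stamp $g<t$, larger than the previous one, and the value of $U_g$. The value must be correct almost surely.
\item The symbol sent in slot $t$ is any function of $R$, of $U_0,\ldots,U_t$, of the $\xi_s$ with $s<t-D$, and of the refreshes made up to time $t$. To idle is to send a fixed symbol.
\end{itemize}
Thus $D=0$ is the feedback of \cite{FY}, while $D=\infty$ leaves only the acknowledgment of each refresh. A scheme may mix updates, resume old ones, and select updates by their content.

Let the $i$th refresh occur at time $r_i$ with time-stamp $g_i$, and put $g_0=r_0=0$. Let $m(n)$ be the number of refreshes up to time $n$. The AoI is $\delta_t=t-g_{m(t)}$. We write $\Delta_D^*(T)$ for the infimum of
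\begin{align}\label{eq:problem}
\Delta=\limsup_{n\to\infty}\frac1n\Eb\sum_{t<n}\delta_t
\qquad\text{subject to}\qquad
\limsup_{n\to\infty}\frac{\Eb\, m(n)}{n}\leq\frac1T .
\end{align}
Define
\[
K=\frac kp,\qquad \sigma^2=\frac{1-p}p,\qquad \bar\Delta=K+\frac{T-1}2,\qquad
\gamma=\Eb\max_{t\in\mathbb R}\Big(W(t)-\frac{t^2}2\Big)=0.99619\ldots,
\]
where $W$ is a standard two-sided Brownian motion.

Throughout, $p\in(0,1)$ and $\Lambda>1$ are fixed, $K\leq T\leq\Lambda K$, and $k$ is large. The constant $C$ may change from line to line. Unless stated otherwise, it and all implied constants depend only on $p$ and $\Lambda$. In particular, they do not depend on $q$, $D$ or the scheme.

\subsection{Cycle Decomposition}
For the $i$th refresh, let
\[
y_i=g_i-g_{i-1},\qquad S_i=r_i-g_i,\qquad s_i=S_i-K,\qquad Z_i=y_is_i+\tfrac12(y_i-T)^2 .
\]
Completing the square, and using $s_i\geq-T$, gives
\begin{align}
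&Z_i\geq Tz-z^2/2\quad\text{whenever } s_i\geq z,\label{eq:Z1}\\
&Z_i\geq\tfrac12(y_i-T)^2-Ty_i\geq-\tfrac32T^2,\qquad Z_i\geq y_i^2/4\quad\text{if } y_i>8T.\label{eq:Z2}
\end{align}
The following lemma is a form of the usual area decomposition \cite{KYG}.

\begin{Lemma}\label{lem:area}
With $m=m(n)$,
\begin{align}\label{eq:area}
\sum_{t<n}\delta_t=\bar\Delta\, g_m+\frac T2(g_m-mT)+\sum_{i=1}^mZ_i+\binom{\delta_n}2 .
\end{align}
Hence, for any $\mu\in[0,1/2]$ and any $\kappa$ not depending on $n$, a scheme that meets the budget satisfies
\begin{align}\label{eq:lower}
\Delta\geq\bar\Delta+\liminf_{n\to\infty}\frac1n\Eb\Big[\sum_{i=1}^m\big(Z_i+\mu T(y_i-T)\big)+\kappa\delta_n\Big].
\end{align}
\end{Lemma}
\begin{IEEEproof}
The ages over $[r_{i-1},r_i)$ sum to
\[
\binom{y_i+S_i}2-\binom{S_{i-1}}2=y_iS_i+\binom{y_i}2+\binom{S_i}2-\binom{S_{i-1}}2,
\]
and those over $[r_m,n)$ sum to $\binom{\delta_n}2-\binom{S_m}2$. Since $y_iS_i+\binom{y_i}2=\bar\Delta y_i+\frac T2(y_i-T)+Z_i$, we obtain (\ref{eq:area}).

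For (\ref{eq:lower}), move $\mu T(g_m-mT)$ into the sum and substitute $g_m=n-\delta_n$ elsewhere. The term $\binom{\delta_n}2$ absorbs every term linear in $\delta_n$, up to an amount independent of $n$. The budget gives $\liminf\Eb[n-mT]/n\geq0$.
\end{IEEEproof}

\section{Properties of the Channel}
Let $N[s,t)=\xi_s+\cdots+\xi_{t-1}$. Define the walk $B$ by $B_0=0$ and
\[
B_t-B_s=(t-s)-N[s,t)/p,
\]
extending the $\xi_t$ to negative times. Its steps have mean zero and variance $\sigma^2$, and it rises when the channel is bad. Hoeffding's inequality gives
\begin{align}\label{eq:hoeff}
\Pb(|B_t-B_s|\geq z)\leq2\exp\big(-2p^2z^2/|t-s|\big).
\end{align}
Let $S(g)$ be the number of slots needed to receive $k$ symbols from time $g$ onward, so that
\begin{align}\label{eq:S}
S(g)-K=B_{g+S(g)}-B_g .
\end{align}
Let $\Fc_t$ be generated by $R$, all the updates (including future ones), and $\xi_0,\ldots,\xi_{t-1}$. The erasures from time $t$ onward are independent of $\Fc_t$.

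Our converses use the code only through the following standard counting bound.

\begin{Lemma}\label{lem:count}
Condition on data independent of $(U_t)_{t\geq a}$. Suppose that an observation then takes at most $q^n$ values, and is used to guess $h$ distinct time-stamps $\geq a$ together with their updates. The conditional probability that a guess is made and is entirely correct is at most $q^{n-hk}$.
\end{Lemma}
\begin{IEEEproof}
There are at most $q^n$ possible guesses, and each fixed guess is correct with probability $q^{-hk}$.
\end{IEEEproof}

\begin{Lemma}\label{lem:typical}
For every scheme and time $u\geq0$, there is an event $\Ec_u$ of probability $1-O(k^{-16})$ on which the following hold, for all $s\leq t$ in $[u,u+10T]$ and all $g,g'\in[u,u+8T]$.
\begin{enumerate}
\item[(a)] $|B_t-B_s|\leq C\sqrt{(t-s)\ln k}$ and $t-s\leq2N[s,t)/p+C\ln k$.
\item[(b)] If by some time $r$ the monitor has output $h\in\{1,2\}$ updates with time-stamps $\geq g$, then $N[g,r)\geq hk-C\ln k$.
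\item[(c)] $|S(g)-K|\leq C\sqrt{k\ln k}$ and $|S(g)-S(g')|\leq C\sqrt{(|g-g'|+\ln k)\ln k}$.
\item[(d)] If $g_i=g$ for some $i\geq1$, then $S_i\geq S(g)-C\ln k$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
The first bound in (a), with $C=3/p$, follows from (\ref{eq:hoeff}) and a union bound over $O(k^2)$ pairs. It gives $t-s\leq N[s,t)/p+(t-s)/2+C\ln k$, and hence the second.

For (b), condition on $R$, all erasures, and the updates before $g$. This fixes the channel outputs before time $g$. Apply Lemma~\ref{lem:count} to the first $hk-\lceil30\ln k\rceil$ symbols received from time $g$ onward. The failure probability is at most $k^{-20}$ for each $g$ and $h$.

Let $\Ec_u$ be the event that (a) and (b) hold. Take $g\leq g'$, and put $f=g+S(g)$ and $f'=g'+S(g')$. By (a), the $\lfloor2T\rfloor$ slots starting at $g$ deliver more than $k$ symbols, and the same holds for $g'$. So $f\leq f'\leq u+10T$, and (\ref{eq:S}) gives the first bound in (c). Next, $N[f,f')=N[g,g')\leq g'-g$, so $f'-f\leq C(g'-g+\ln k)$. The second bound follows from
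\[
S(g')-S(g)=(B_{f'}-B_f)-(B_{g'}-B_g).
\]
Finally, if $r_i<f$, then (b) gives $N[r_i,f)\leq C\ln k$. Hence $f-r_i\leq C\ln k$ by (a), which proves (d).
\end{IEEEproof}

We now fix the width of the window in which restarts matter:
\[
L=\lceil A\,k^{2/3}(\ln k)^{1/3}\rceil .
\]
Here $A=A(p,\Lambda)$ is large enough for Lemmas~\ref{lem:parabola} and~\ref{lem:path}. The constants of Lemma~\ref{lem:typical} do not depend on $A$. Note that $L^{3/2}=O(k\ln k)$.

\begin{Lemma}\label{lem:parabola}
Let $\Gamma=\Eb\max_{|w|\leq L}\big(B_w-w^2/(2T)\big)$, and let $w^\circ$ be the smallest maximizer. Then
\[
\Gamma=\gamma\sigma^{4/3}T^{1/3}+O(\ln k),\qquad |\Eb w^\circ|\leq\tfrac12+o(1).
\]
\end{Lemma}
\begin{IEEEproof}
By (\ref{eq:hoeff}), $\Pb(B_w\geq w^2/(2T))\leq2\exp(-p^2|w|^3/(2T^2))$. For large $A$, the sum over $|w|>L$ of $|w|$ times this bound is $o(1)$. Since $|B_w|\leq|w|/p$, maximizing over all integers changes the means of the maximum and of its smallest maximizer by $o(1)$. In the same way, the reflection principle, applied on each interval $[j,j+1]$, shows that restricting $\sigma W(t)-t^2/(2T)$ to $|t|\leq L$ changes its mean maximum by $o(1)$. The unrestricted mean maximum is $\gamma\sigma^{4/3}T^{1/3}$, by the substitution $t=(\sigma T)^{2/3}t'$.

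The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples a walk with bounded i.i.d.\ centered steps of variance $\sigma^2$ to $W$ so that
\[
\Pb\Big(\max_{0\leq j\leq L}|B_j-\sigma W(j)|>C\ln L+z\Big)\leq Ce^{-z/C}\qquad(z\geq0).
\]
Apply it on both sides of zero. The largest oscillation of $W$ on a unit interval in $[-L,L]$ has mean $O(\sqrt{\ln k})$, and that of the parabola is $o(1)$. This proves the first claim.

Let $w^*$ be the smallest maximizer over all integers. For integer $z$, the quantity $\phi(z)=\Eb\max_w\big(B_w-(w-z)^2/(2T)\big)$ is constant, because $B$ has stationary increments and $\Eb B_z=0$. Evaluating at $w^*$ gives
\[
\phi(0)=\phi(\pm1)\geq\phi(0)+(\pm2\Eb w^*-1)/(2T).
\]
Thus $|\Eb w^*|\leq1/2$.
\end{IEEEproof}

\section{The Cube-Root Law}
In the lemmas of this section, $T$ is an integer with $T\geq K+3L$. We first construct a policy, and then show that no scheme does appreciably better.

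\subsection{A Threshold Policy}
Let $D\leq L$. After a refresh with time-stamp $u$ at time $r$, put $c=u+T+1$. The source idles until time $\max(r,c-L)$ and starts a fresh update. At each later time $t\leq c+L$, it computes the score
\[
B_{t-D}-(t-c)^2/(2T).
\]
It switches to a fresh update if this score exceeds the score at the time the current update was started. After time $c+L$, it persists until the refresh. The monitor sees the erasures, so it knows which update is being sent.

For $D=0$, each symbol is repeated until it is received. For $D>0$, each transmitted symbol is the value at the current update of an independent uniformly random function, drawn from $R$. The monitor refreshes once at least $k$ symbols have arrived and only one update is consistent with them. More than $k+j$ symbols are needed with probability at most $q^{-j}$, independently of the erasures.

For $D=0$, this is a stationary policy on the state $(\delta,d,l)$ of \cite{FY}, where $d$ is the age of the unfinished update and $l$ is the number of its delivered symbols. With $\delta_0=\delta-d$, it discards exactly when $\delta\leq T+1+L$ and
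\begin{align}\label{eq:threshold}
l<\tau_{d,\delta_0}:=pd\Big(2-\frac{\delta_0+d/2-1}{T}\Big).
\end{align}
At most $2L=o(k)$ slots per refresh are spent on discarded updates.

\begin{Lemma}\label{lem:policy}
For $D\leq L$, this policy meets the budget and has
\[
\Delta\leq\bar\Delta-\Gamma+C\big(\ln k+\sqrt{D\ln k}\big).
\]
Moreover, $\Delta_D^*(T)\leq\bar\Delta+C$ for every $D\leq\infty$.
\end{Lemma}
\begin{IEEEproof}
Call a cycle \emph{normal} if $r\leq c-2L$. Its pair $(y_i,S_i)$ then has a fixed law, independent of the earlier cycles. In any cycle there are at most $2L+1$ possible time-stamps. So (\ref{eq:hoeff}) shows that, given the past, $S_i>K+L$ has probability $e^{-\Omega(k^{1/3})}$, and $S_i$ has fourth moment $O(k^4)$. If $S_i\leq K+L$, the next cycle is normal. Also, $y_i\leq\max(T+1+L,S_{i-1})$.

Group each normal cycle with the abnormal cycles that follow it. These groups are i.i.d. The abnormal cycles contribute $e^{-\Omega(k^{1/3})}$ to the mean number of cycles in a group, and to the mean sums of $y_i$ and $|Z_i|$. Let $y,S,Z$ refer to a normal cycle. By (\ref{eq:area}) and the renewal-reward theorem, the refresh rate is $1/(\Eb y+o(1))$, and
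\begin{align}\label{eq:renewal}
\Delta=\bar\Delta+\frac{\Eb Z+T(\Eb y-T)/2}{\Eb y}+o(1).
\end{align}

The retained update has time-stamp $g=c+w$, the first time at which the score is maximal. Thus $w$ has the law of $w^\circ$, and $y=T+1+w$. Lemma~\ref{lem:parabola} gives $T+1/4\leq\Eb y\leq T+2$, so the budget is met.

Since $2L<k$, the update is unfinished at time $c+L$. Given the erasures before that time, $S-K$ has mean $B_{c+L}-B_g+O(1)$. Doob's inequality gives $\Eb|(1+w)(B_{c+L}-B_g)|=O(L^{3/2})$. As $\Eb[B_{c+L}-B_c]=0$, it follows that
\[
\Eb Z=-T\,\Eb\big[B_g-B_c-w^2/(2T)\big]+O(k\ln k).
\]
If we replace $B_g-B_c$ by $B_{g-D}-B_{c-D}$, the last expectation becomes $\Gamma$. The replacement changes it by at most
\[
2\,\Eb\max_{|t-c|\leq L}|B_t-B_{t-D}|\leq C\sqrt{D\ln k},
\]
by (\ref{eq:hoeff}). Substitution in (\ref{eq:renewal}) proves the first claim.

For the second, start at time $\max(r,c)$ and never discard. This needs no per-symbol feedback. The same argument applies with $w=0$ and $\Eb Z=O(k)$.
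\end{IEEEproof}

\subsection{A Lower Bound for All Codes}
Fix any scheme. For each time $u\geq0$, we now put
\[
c=u+T,\qquad a=c-2L,\qquad b=a+\lceil12L/p\rceil,\qquad f=a+\lfloor K\rfloor+5L .
\]
Call the feedback \emph{slow} if $D\geq b-a$. Consider the first refresh after time $a$. If it occurs in $(b,f]$ and its time-stamp lies in $[a,a+4L]$, let $G$ be that time-stamp. Otherwise let $G=\bot$.

A general code need not have a ``current update''. The next lemma shows that it must still commit to one early. The reason is that two possible futures, taken together, carry too few symbols to deliver two different updates.

\begin{Lemma}\label{lem:commit}
There is an $\Fc_b$-measurable time $\hat g\in[a,a+4L]$ such that $\Pb(G\notin\{\hat g,\bot\})\leq e^{-\Omega(k^{1/3})}$. If the feedback is slow, $\hat g$ can be chosen $\Fc_a$-measurable.
\end{Lemma}
\begin{IEEEproof}
Let $t_0=a$ if the feedback is slow, and $t_0=b$ otherwise. Run the scheme a second time, with the same updates, seed and erasures before $t_0$, and with independent erasures from $t_0$ onward. Let $G'$ be the value of $G$ in the second run. Let $\mathcal C$ be the event that $G\neq G'$ and neither is $\bot$.

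On $\mathcal C$, the two runs send the same symbols during $[a,b)$. This is clear if $t_0=b$. If $t_0=a$, no feedback about these slots arrives before time $b$, and neither run refreshes in $(a,b]$.

Condition on $R$, both erasure patterns, and the updates before $a$. Observe the inputs of the first run in those slots of $[a,b)$ that are unerased in at least one run. Observe also the symbols received during $[b,f)$ in each run. Let $n^*$ be the total number of observed symbols. On $\mathcal C$, the observation determines both received sequences before time $f$, and hence two distinct updates with time-stamps $\geq a$. By Lemma~\ref{lem:count}, $\mathcal C$ has conditional probability at most $q^{n^*-2k}$.

The count $n^*$ is a sum of $O(k)$ independent variables in $[0,2]$. For either value of $t_0$,
\[
\Eb n^*\leq(2p-p^2)(b-a)+2p(f-b)=2p(f-a)-p^2(b-a)\leq2k-2pL .
\]
Hoeffding's inequality now gives $\Pb(\mathcal C)\leq2^{-pL}+e^{-\Omega(L^2/k)}\leq e^{-\Omega(k^{1/3})}$.

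Given $\Fc_{t_0}$, the variables $G$ and $G'$ are i.i.d. For $g\in[a,a+4L]$, let $\rho_g=\Pb(G=g\mid\Fc_{t_0})$. Put $\rho=\sum_g\rho_g$, and let $\hat g$ be the smallest maximizer of $\rho_g$. Then
\[
\Pb(\mathcal C\mid\Fc_{t_0})=\rho^2-\sum_g\rho_g^2\geq\rho(\rho-\rho_{\hat g})\geq(\rho-\rho_{\hat g})^2 .
\]
Therefore $\Pb(G\notin\{\hat g,\bot\})=\Eb[\rho-\rho_{\hat g}]\leq\Pb(\mathcal C)^{1/2}$.
\end{IEEEproof}

Suppose that the update after $u$ had time-stamp $g$ and were decoded at its $k$th received symbol. The cost of that cycle would be
\[
V(g)=(g-u)(S(g)-K)+\tfrac12(g-c)^2 .
\]
Let $g^*=\hat g$ if $|\hat g-c|\leq L$, and $g^*=c$ otherwise. Put $V_u^*=V(g^*)$. Since $S(g^*)\leq2L+S(c+L)$, we have $\Eb(V_u^*)^2=O(k^4)$. We bound the mean of $V_u^*$, and then compare it with the true cost.

\begin{Lemma}\label{lem:mean}
$\Eb[V_u^*\mid\Fc_a]\geq-T\Gamma-Ck\ln k$. If the feedback is slow, then $\Eb[V_u^*\mid\Fc_a]\geq0$.
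\end{Lemma}
\begin{IEEEproof}
If the feedback is slow, $g^*\geq a$ is $\Fc_a$-measurable. Then $\Eb[S(g^*)\mid\Fc_a]=K$, which gives the second claim.

In general, $g^*$ is $\Fc_b$-measurable and $0\leq b-g^*<k$. Hence
\[
\Eb[S(g^*)\mid\Fc_b]=b-g^*+\big(k-N[g^*,b)\big)/p=K+B_b-B_{g^*}.
\]
With $w=g^*-c$, we obtain
\begin{align*}
\Eb[V_u^*\mid\Fc_b]&=(T+w)(B_b-B_{g^*})+w^2/2\\
&\geq T(B_b-B_c)-T\max_{|v|\leq L}\Big(B_{c+v}-B_c-\frac{v^2}{2T}\Big)-2L\max_{a\leq t\leq b}|B_t-B_a| .
\end{align*}
The right side is independent of $\Fc_a$. By Doob's inequality, its mean is $-T\Gamma-O(L^{3/2})$.
\end{IEEEproof}

Let $\Ec_u'=\Ec_u\cap\{G\in\{\hat g,\bot\}\}$. Let $\lambda_i$ be the indicator of $S_i>K+L$, and put $H=k^{8/5}$.

\begin{Lemma}\label{lem:path}
If $g_{i-1}=u$ and $\Ec_u'$ holds, then
\begin{align}\label{eq:path}
Z_i\geq(1-\lambda_{i-1})V_u^*+H(\lambda_i-\lambda_{i-1})-Ck\ln k .
\end{align}
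\end{Lemma}
\begin{IEEEproof}
For $u<g\leq u+8T$, put $w=g-c$ and $v=\max(|w|,L)$. Then
\[
V(g)-V(c)-w^2/2=(g-u)\big(S(g)-S(c)\big)+w\big(S(c)-K\big).
\]
By Lemma~\ref{lem:typical}(c), the first term on the right has absolute value at most $Ck\sqrt{v\ln k}\leq CA^{-3/2}v^2$, with $C$ independent of $A$. The second is $o(v^2)$. So, for large $A$,
\[
|V(g)-V(c)-w^2/2|\leq v^2/4 .
\]
Thus $V(g)-V(c)$ lies in $[-L^2/4,\,3L^2/4]$ if $|w|\leq L$. It is positive if $|w|>L$, and exceeds $L^2$ if $|w|>2L$. Since $|V(c)|+L^2=o(H)$, we conclude that
\begin{align}\label{eq:V}
|V_u^*|\leq H,\qquad V(g)\geq-H,\qquad V(g)\geq V_u^*\ \text{ if } g=\hat g\text{ or }|w|>2L .
\end{align}

If $\lambda_i=1$, then (\ref{eq:Z1}) gives $Z_i\geq TL-L^2/2\geq2H$. If $y_i>8T$, then (\ref{eq:Z2}) also gives $Z_i\geq2H$. In either case (\ref{eq:path}) follows.

Otherwise, Lemma~\ref{lem:typical}(d) gives $Z_i\geq V(g_i)-Ck\ln k$. By (\ref{eq:V}), this suffices when $\lambda_{i-1}=1$ or $|g_i-c|>2L$.

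In the remaining case, $r_{i-1}\leq u+K+L\leq a$ and $g_i\in[a,a+4L]$. Also $r_i\leq f$ because $\lambda_i=0$, and $r_i\geq a+K-o(k)>b$ by Lemma~\ref{lem:typical}(c),(d). Hence $g_i=G=\hat g$, and (\ref{eq:V}) applies again.
\end{IEEEproof}

\begin{Lemma}\label{lem:converse}
Every scheme that meets the budget has $\Delta\geq\bar\Delta-\Gamma-C\ln k$. If its feedback is slow, then $\Delta\geq\bar\Delta-C\ln k$.
\end{Lemma}
\begin{IEEEproof}
Off $\Ec_u'$, inequality (\ref{eq:path}) remains true after we subtract $|V_u^*|+Ck^2$ from its right side, by (\ref{eq:Z2}). By the Cauchy--Schwarz inequality, these corrections have total mean $O(nk^{-6})$ over all $u<n$. Sum (\ref{eq:path}) over $i\leq m=m(n)$. The terms in $H$ telescope to $H\lambda_m\geq0$.

Let $I_u$ indicate that $u=g_j$ and $r_j\leq u+K+L$ for some $j\geq0$. It is measurable with respect to $\Fc_a$, where $a=u+T-2L$. The sums
\[
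\sum_{i=1}^m(1-\lambda_{i-1})V^*_{g_{i-1}}\qquad\text{and}\qquad\sum_{u<n}I_uV_u^*
\]
differ only in terms with $u=g_m$ or $u>n-T$. There are at most $T+1$ such terms. Their total has mean $o(n)$ for fixed $k$, since $\Eb\max_{u<n}|V_u^*|=O(k^2\sqrt n)$. For the same reason, $\sum_{u<n}I_u\leq m+T+1$. Lemma~\ref{lem:mean} now gives
\[
\Eb\sum_{i=1}^mZ_i\geq-(\Eb m+T+1)(T\Gamma+Ck\ln k)-O(nk^{-6})-o(n),
\]
with $\Gamma$ replaced by zero if the feedback is slow. Apply the budget and (\ref{eq:lower}) with $\mu=\kappa=0$.
\end{IEEEproof}

We can now state the main results. Let $C_0=C_0(p,\Lambda)=13A/p$.

\begin{Theorem}\label{thm:main}
Fix $p\in(0,1)$ and $\Lambda>1$. If $K+C_0k^{2/3}(\ln k)^{1/3}\leq T\leq\Lambda K$, then, uniformly in the alphabet size,
\[
\Delta_0^*(T)=\frac kp+\frac T2-\gamma\Big(\frac{(1-p)^2\,T}{p^2}\Big)^{1/3}+O(\ln k).
\]
The threshold policy (\ref{eq:threshold}), with $T$ rounded up, is within $O(\ln k)$ of this minimum.
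\end{Theorem}
\begin{IEEEproof}
For integer $T$, combine Lemmas~\ref{lem:parabola}, \ref{lem:policy} and~\ref{lem:converse}. For other $T$, note that $\Delta_D^*(T)$ is nondecreasing in $T$, and that rounding $T$ changes the right side by $O(1)$.
\end{IEEEproof}

\begin{Theorem}\label{thm:delay}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] If $D=o(k^{2/3}/\ln k)$, then $\Delta_D^*(T)=\bar\Delta-(\gamma+o(1))\,\sigma^{4/3}T^{1/3}$.
\item[(b)] If $C_0k^{2/3}(\ln k)^{1/3}\leq D\leq\infty$, then $\Delta_D^*(T)=\bar\Delta+O(\ln k)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Round $T$ as before. In (a), $D\leq L$ and $\sqrt{D\ln k}=o(k^{1/3})$, so the first claims of Lemmas~\ref{lem:policy} and~\ref{lem:converse} match to this order. In (b), the feedback is slow, and their second claims match.
\end{IEEEproof}

\section{Nearly Inactive Budgets}
We next let $T$ approach $K$, which leads back to the setting of \cite{FY}. The number of spare slots now limits the gain. A general code could try to find more room by overlapping consecutive updates. The proof shows that this delays decoding by enough to cancel the benefit.

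\begin{Theorem}\label{thm:small}
Fix $p\in(0,1)$ and $\Lambda>1$. Let $K\leq T\leq\Lambda K$ and $x=T-K$.
\begin{enumerate}
\item[(a)] For every $D$, $\ \Delta_D^*(T)\geq\bar\Delta-\sigma\sqrt{2x}-O(\ln k)$.
\item[(b)] If $x/\ln^2k\to\infty$ and $x=o(k^{2/3})$, then $\Delta_0^*(T)=\bar\Delta-(1+o(1))\,\sigma\sqrt{2x}$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
(a) Fix a scheme that meets the budget. Let $\mu=\min\{\sigma/\sqrt{2x},\,1/\ln k\}$, and define
\[
\nu_i=\frac{N[g_i,r_i)}p-K,\qquad
M_i=\sup_{t\geq r_i}\Big(B_t-B_{r_i}-\frac{\mu N[r_i,t)}p\Big).
\]
Then $s_i=\nu_i+B_{r_i}-B_{g_i}$. Kingman's inequality \cite{Kingman} states that a walk with i.i.d.\ steps of mean $-\mu$ and variance $v$ has mean supremum at most $v/(2\mu)$. Since $r_i$ is a stopping time, on $\{r_i<\infty\}$ we have
\begin{align}\label{eq:kingman}
\Eb[M_i\mid\Fc_{r_i}]\leq\frac{(1+\mu)^2\sigma^2}{2\mu}\leq\frac{\sigma^2}{2\mu}+C.
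\end{align}

Call $i$ \emph{late} if $s_i>T/3$. Put $\pi_i=T/8$ if $i$ is late, and $\pi_i=s_i-3\nu_i/4$ otherwise. In both cases $-Ck\leq\pi_i\leq2T$. Define the potential $\Pi_i=(1+\mu)B_{g_i}+\pi_i$. We claim that if $i\geq2$, $u=g_{i-1}$ and $\Ec_u$ holds, then
\begin{align}\label{eq:potential}
\Pi_i-\Pi_{i-1}-\mu(y_i-K)\leq Z_i/T+M_{i-1}+C\ln k .
\end{align}

By Lemma~\ref{lem:typical}(a),(b), we have $\nu_{i-1}\geq-C\ln k$ and $\pi_{i-1}\geq-o(k)$. If $y_i>8T$, the left side of (\ref{eq:potential}) is at most $(1+\mu)y_i+3T\leq2y_i$, and $2y_i\leq Z_i/T$ by (\ref{eq:Z2}).

So assume $y_i\leq8T$. Then $\nu_i\geq-C\ln k$, and the left side equals $\pi_i-\pi_{i-1}+o(k)$. If $i$ is late, this is at most $T/8+o(k)$, whereas $Z_i/T\geq5T/18$ by (\ref{eq:Z1}).

If $i$ is not late, then $|s_i-\nu_i|\leq C\sqrt{k\ln k}$ and $\nu_i\leq T/2$. Hence $s_i^2/2\leq T\nu_i/2+Ck\ln k$, and (\ref{eq:Z1}) gives
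\begin{align}\label{eq:Zpi}
Z_i/T\geq s_i-\nu_i/2-C\ln k=\pi_i+\nu_i/4-C\ln k .
\end{align}
This proves (\ref{eq:potential}) when $i-1$ is late, since then $\pi_{i-1}=T/8$.

It remains to treat the case in which neither index is late. Write $g=g_i$ and $r=r_{i-1}$. Put $z=(N[0,g)-N[0,r))/p$ and $Q=B_g-B_r-\mu z$. From $y_i-K=B_g-B_u+\nu_{i-1}+z$, we get
\begin{align}\label{eq:Q}
(1+\mu)(B_g-B_u)-\mu(y_i-K)=s_{i-1}-(1+\mu)\nu_{i-1}+Q .
\end{align}
If $g\geq r$, then $Q\leq M_{i-1}$. If $g<r$, the two updates overlap, and $N[u,r_i)=2k+p(\nu_{i-1}+\nu_i-|z|)$. Lemma~\ref{lem:typical}(b) with $h=2$ then gives $|z|\leq\nu_{i-1}+\nu_i+C\ln k$, while Lemma~\ref{lem:typical}(a) gives
\[
Q\leq C\sqrt{(|z|+\ln k)\ln k}+\mu|z|\leq|z|/4+C\ln k .
\]
In both cases, $Q\leq M_{i-1}+(\nu_{i-1}+\nu_i)/4+C\ln k$. So (\ref{eq:Q}) is at most $\pi_{i-1}+\nu_i/4+M_{i-1}+C\ln k$. Adding $\pi_i-\pi_{i-1}$ and using (\ref{eq:Zpi}) proves the claim.

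For $i=1$, or off $\Ec_u$, the left side of (\ref{eq:potential}) is at most $2y_i+Ck$. By (\ref{eq:Z2}), the inequality then holds with an extra $Ck$ on the right. Summing over $i\leq m=m(n)$ yields
\[
\frac1T\,\Eb\sum_{i=1}^m\big(Z_i+\mu T(y_i-T)\big)\geq\Eb\Pi_m-\Eb\sum_{i=1}^m\big(M_{i-1}+\mu x+C\ln k\big)-O(k+nk^{-15}).
\]
Here $\Pi_m\geq(1+\mu)B_n-2\delta_n-Ck$ and $\Eb B_n=0$. Also, $\sum_{i\leq m}M_{i-1}\leq\sum_{i:\,r_i\leq n}M_i$, whose mean is at most $(\Eb m+1)(\sigma^2/(2\mu)+C)$ by (\ref{eq:kingman}). Therefore (\ref{eq:lower}) with $\kappa=2T$ gives
\[
\Delta\geq\bar\Delta-\mu x-\frac{\sigma^2}{2\mu}-C\ln k\geq\bar\Delta-\sigma\sqrt{2x}-C\ln k .
\]

(b) In view of (a), we only need a policy. Fix $\eta>1/\sqrt2$ and $\alpha>0$, and let $h=\lfloor\alpha x\rfloor<k$. After each refresh, idle for a fixed number of slots, and measure time and $B$ from the end of this pause. Start an update, restart at each strict record of $B_t-\eta\sigma t/\sqrt x$ with $t\leq h$, and then persist. The retained time-stamp $\theta$ is the first maximizer, so $B_\theta\geq0$. Conditioning on the first $h$ slots gives $\Eb S=K-\Eb B_\theta$.

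Let $\theta_\alpha$ be the almost surely unique maximizer of $W(t)-\eta t$ on $[0,\alpha]$. By Donsker's theorem, $(\theta/x,\,B_\theta/(\sigma\sqrt x))$ converges in law to $(\theta_\alpha,W(\theta_\alpha))$. The means converge too, since the second moments are bounded. On $[0,\infty)$, the maximum of $W(t)-\eta t$ has mean $1/(2\eta)$. Differentiating in $\eta$ shows that its location has mean $1/(2\eta^2)<1$. Both the maximum on $[0,\alpha]$ and its location increase with $\alpha$. Hence $\Eb\theta_\alpha<1$, and $\Eb W(\theta_\alpha)\to1/\eta$ as $\alpha\to\infty$.

For large $k$, it follows that $\Eb[\theta+S]\leq T$. Choose the pause so that the time $Y$ between refreshes has $T\leq\Eb Y<T+1$. The cycles are i.i.d.\ and $\operatorname{Var}Y=O(k+h^2)$, so
\[
\Delta=\Eb S+\frac{\Eb[Y(Y-1)]}{2\,\Eb Y}=\bar\Delta-\Eb B_\theta+O(1+h^2/k).
\]
For fixed $\alpha$, the error is $o(\sqrt x)$. Letting $\alpha\to\infty$ and then $\eta\downarrow1/\sqrt2$ completes the proof.
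\end{IEEEproof}

\begin{Corollary}
Fix $p\in(0,1)$. Without a refresh budget, every scheme has $\Delta\geq3k/(2p)-O(\ln k)$. Thus no scheme beats the persistent policy, whose average AoI is $(3k+1)/(2p)-1$, by more than $O(\ln k)$.
\end{Corollary}
\begin{IEEEproof}
Given $R$ and the erasures, Lemma~\ref{lem:count} bounds the probability of $m(n)\geq h$ by $q^{N[0,n)-hk}$. Hence $\Eb m(n)\leq n/K+O(1)$, and every scheme meets the budget with $T=K$. Apply Theorem~\ref{thm:small}(a) with $x=0$. The AoI of the persistent policy is $\Eb S+\Eb[S(S-1)]/(2\Eb S)$, where $\Eb S=K$ and $\operatorname{Var}S=\sigma^2K$, as in \cite{YNSZ}.
\end{IEEEproof}

\section{Conclusions}
We bounded the gain of progress-based preemption against all causal zero-error codes, for a fixed erasure probability and a budget on refreshes alone. With instantaneous feedback, the gain is $O(\ln k)$ when the budget is inactive. It is $\gamma\sigma^{4/3}T^{1/3}+O(\ln k)$ when $T$ is a fixed multiple $\beta>1$ of $k/p$. For example, at $p=1/2$ and $T=4k$, the leading term is about $10$ slots for $k=250$ and about $40$ slots for $k=16000$. These figures evaluate the formula only, as we have not computed the constant in the remainder. The exact gain in the two crossover ranges, where $T-k/p$ or the feedback delay is within logarithmic factors of $k^{2/3}$, remains open.

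\begin{thebibliography}{99}
\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012.
\bibitem{Sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{Liu} Z.~Liu, B.~Li, Z.~Zheng, Y.~T. Hou, and B.~Ji, ``Towards optimal tradeoff between data freshness and update cost in information-update systems,'' arXiv:2204.14123, 2022.
\bibitem{YNSZ} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{IEEE ISIT}, 2017.
\bibitem{NTN} E.~Najm, E.~Telatar, and R.~Nasser, ``Optimal age over erasure channels,'' arXiv:1901.01573, 2019.
\bibitem{FY} S.~Feng and J.~Yang, ``Age-optimal transmission of rateless codes in an erasure channel,'' arXiv:1904.13048, 2019.
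\bibitem{JZW} A.~Javani, M.~Zorgui, and Z.~Wang, ``On the age of information in erasure channels with feedback,'' arXiv:1911.05840, 2019.
\bibitem{KAS} V.~Kavitha, E.~Altman, and I.~Saha, ``Controlling packet drops to improve freshness of information,'' arXiv:1807.09325, 2018.
\bibitem{LIU} A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{BU} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback,'' arXiv:2611.21547, 2026.
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{Chernoff} H.~Chernoff, ``Estimation of the mode,'' \emph{Ann. Inst. Statist. Math.}, vol.~16, 1964.
\bibitem{DS} H.~E. Daniels and T.~H.~R. Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' \emph{Adv. Appl. Probab.}, vol.~17, 1985.
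\bibitem{JLM} S.~Janson, G.~Louchard, and A.~Martin-L\"of, ``The maximum of Brownian motion with parabolic drift,'' arXiv:1002.0497, 2010.
\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. II,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\end{thebibliography}

\end{document}
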